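# A Short Proof of the Characterization of Black-Box Proper Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Frongillo, Kimpara and Waggoner determined which proper divergences on a finite domain are the expectation of a loss computed from $n$ draws of a generative model and $m$ draws of its target. They are the divergences that are polynomial of degree at most $n$ in the model and at most $m$ in the target. We derive this theorem, with its exact sample sizes, from one inclusion–exclusion identity. The loss is a fixed signed sum of the divergence's own values on subsamples. The proof needs neither the theory of multinomial estimators nor the fact that a separately polynomial function is jointly polynomial. The same argument characterizes the divergences implemented by bounded losses on countable domains.

## 1 Introduction

A generative model can often be sampled even when its probabilities cannot be computed, and the same holds for the distribution it is meant to imitate. A loss for such a model must therefore be computed from draws alone. Frongillo, Kimpara and Waggoner [4] call the loss *black-box proper* if its expectation $\ell(p,q)$ is smallest when the model $p$ equals the target $q$. Their main theorem identifies the functions $\ell$ that arise in this way and the number of draws each requires.

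Their proof expands $\ell$ into monomials and estimates these one by one. The question here is whether one can build the loss from $\ell$ as it stands.

**Our results.** Draw $X_1,\dots,X_n$ from $p$ and $Y_1,\dots,Y_m$ from $q$. Let $\hat p^S$ and $\hat q^T$ be the empirical distributions of the draws indexed by $S$ and $T$. We show that if $\ell$ meets the two degree bounds, then

$$
L=\sum_{S\subseteq[n]}\ \sum_{T\subseteq[m]} w_n(S)\,w_m(T)\,\ell(\hat p^S,\hat q^T),
\qquad\text{where } w_n(S)=\frac{(-1)^{n-|S|}\,|S|^n}{n!},
\tag{1}
$$

has expectation $\ell(p,q)$.

First, we prove the one-sample version of this identity (Lemma 1), which settles the case of a known target (Theorem 1). Second, we apply the lemma once to each sample and obtain the main theorem (Theorem 2). The proofs of Lemma 1 and Theorem 2 make up the entire argument, and they use no outside result. Finally, since the weights do not depend on the domain, we extend the argument to countable domains (Theorem 3).

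Theorems 1 and 2 carry the same numbers in the 2022 version of [4], to which our comparisons refer. We do not revisit that paper's separate results on Poisson sampling.

### 1.1 Related Work

Halmos [5] characterized the functionals that can be estimated without bias from $n$ draws. The multinomial case, on which [4] relies, is treated by Kolmogorov [9] and Hoeffding [6]. Canonne, Diakonikolas, Kane and Stewart [2] give a self-contained account, and note that it extends to a polynomial given jointly in two distributions. For the classical passage from separately to jointly polynomial functions, see Kiss and Laczkovich [8].

The identity behind Lemma 1 is also classical. It is the polarization formula of Mazur and Orlicz [10], evaluated at point masses. The cancellation that proves it is due to Bochnak and Siciak [1]; see Koornwinder's appendix to [13]. As an estimator, it is the highest-order case of the generalized jackknife [11, 12], with the coefficients of [7, equation (15)] for subsample sizes $1,\dots,n$. Related extrapolation methods for evaluating generative models are analyzed in [3]. Our contribution is to observe that this identity alone gives the two-sample characterization.

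## 2 Background

Until Section 5, the domain $\mathcal X$ is finite. We write $\Delta$ for the set of distributions on $\mathcal X$, $\delta_x$ for the point mass at $x$, and $[n]$ for $\{1,\dots,n\}$. The draws $X_i\sim p$ and $Y_j\sim q$ are all independent. For nonempty index sets,

$$
\hat p^S=\frac1{|S|}\sum_{i\in S}\delta_{X_i},\qquad
\hat q^T=\frac1{|T|}\sum_{j\in T}\delta_{Y_j}.
$$

To allow samples of size zero, we set $0^0=1$ and let $\hat p^\emptyset=\hat q^\emptyset$ be any fixed distribution. For $n\ge1$ the empty set has weight $w_n(\emptyset)=0$.

**Definition 2.1.** A function $\ell:\Delta\times\Delta\to\mathbb R$ is a *proper divergence* if $\ell(q,q)\le\ell(p,q)$ for all $p,q$.

**Definition 2.2.** For $f:\Delta\to\mathbb R$, let $\deg f$ be the least $d\ge0$ such that $f$ agrees on $\Delta$ with a polynomial of total degree at most $d$. If there is no such $d$, let $\deg f=\infty$. Put

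$$
\deg_1\ell=\sup_q\,\deg\ell(\cdot,q),\qquad \deg_2\ell=\sup_p\,\deg\ell(p,\cdot).
$$

We call $\ell$ *polynomial in its $i$th argument* if $\deg_i\ell<\infty$.

Taking the least degree is necessary, since multiplying by $\sum_x p_x$ changes a formula without changing the function on $\Delta$.

### 2.1 The classical approach: estimating monomials

The existing construction has three stages.

1. Write $\ell$ as a linear combination of monomials $\prod_x p_x^{a_x}q_x^{b_x}$ with constant coefficients.
2. Estimate each monomial in $p$, and each monomial in $q$, using the factorial moments of the multinomial distribution.
3. Multiply and add these estimators.

In [4], the second stage is quoted from [6, 9] and the first is taken for granted. The first stage is valid, but it needs an argument. The hypothesis only says that $\ell$ is polynomial in one argument while the other is held fixed, so one must show, by interpolation or linear algebra, that the coefficients of $\ell(\cdot,q)$ can be chosen polynomial in $q$.

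The shortest variant we know replaces factorial moments by indicators, in the manner of Halmos: $p_{x_1}\cdots p_{x_d}$ is the probability that the first $d$ draws are $x_1,\dots,x_d$. This disposes of the one-sample case at once. With two samples, it still needs the first and third stages. Below, one lemma used twice replaces all three.

## 3 One Black Box

We begin with a target $q$ that is known exactly.

### 3.1 Basic definitions

Losses in [4] are functions of histograms. We write them equivalently as functions of the draws that are *symmetric*, meaning unchanged when the draws are reordered.

**Definition 3.1.** A *report-black-box loss* with $n$ draws is a function $L:\mathcal X^n\times\Delta\to\mathbb R$ that is symmetric in the draws. It *implements* $\ell$ if $\mathbb E\,L(X_1,\dots,X_n;q)=\ell(p,q)$ for all $p,q$. We call $\ell$ *$d$-minimally implementable* if such a loss exists exactly when $n\ge d$.

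### 3.2 Proof of concept: two draws

Take $\ell(p,q)=\|p-q\|_2^2$ and $n=2$. The full sample has weight $2$ and each single draw has weight $-\frac12$. With $u_i=\delta_{X_i}-q$,

$$
\sum_S w_2(S)\,\ell(\hat p^S,q)
=2\Big\|\frac{u_1+u_2}{2}\Big\|_2^2-\frac12\|u_1\|_2^2-\frac12\|u_2\|_2^2
=\langle u_1,u_2\rangle .
$$

The terms that use a draw twice have cancelled. By independence, what remains has mean $\|p-q\|_2^2$.

### 3.3 Characterization

The same cancellation occurs in every degree.

**Lemma 1.** If $\deg f\le n$, then for every $p\in\Delta$,

$$
\mathbb E\sum_{S\subseteq[n]}w_n(S)\,f(\hat p^S)=f(p).
$$

*Proof.* Multiplying a monomial of degree $d\le n$ by $(\sum_xp_x)^{n-d}=1$ writes it on $\Delta$ as a sum of monomials of degree exactly $n$. By linearity, we may thus assume $f(p)=p_{x_1}\cdots p_{x_n}$, where the $x_t$ need not be distinct. Multiplying out gives

$$
|S|^n f(\hat p^S)=\sum_{(i_1,\dots,i_n)\in S^n}\mathbf 1[X_{i_1}=x_1,\dots,X_{i_n}=x_n].
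\tag{2}
$$

Multiply (2) by $(-1)^{n-|S|}$ and sum over $S$. A tuple whose set of entries is $I$ receives the coefficient

$$
\sum_{S:\ I\subseteq S\subseteq[n]}(-1)^{n-|S|}=(1-1)^{n-|I|},
$$

which is $1$ if $I=[n]$ and $0$ otherwise. So only the $n!$ permutations of $[n]$ remain. By independence, each of their indicators has mean $p_{x_1}\cdots p_{x_n}$. Divide by $n!$. ∎

**Theorem 1** ([4]). A proper divergence $\ell$ is implemented by a report-black-box loss with $n$ draws if and only if $\deg_1\ell\le n$. Hence $\ell$ is implementable if and only if it is polynomial in its first argument, and it is then $(\deg_1\ell)$-minimally implementable.

*Proof.* Any such loss has expectation $\sum_{x\in\mathcal X^n}L(x;q)\,p_{x_1}\cdots p_{x_n}$, which has degree at most $n$ in $p$. Conversely, if $\deg_1\ell\le n$, then the symmetric loss $\sum_Sw_n(S)\,\ell(\hat p^S,q)$ implements $\ell$ by Lemma 1. ∎

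## 4 Two Black Boxes

Now the target is also seen only through draws.

**Definition 4.1.** A *black-box loss* with $(n,m)$ draws is a function $L:\mathcal X^n\times\mathcal X^m\to\mathbb R$ that is symmetric within each sample. It *implements* $\ell$ if

$$
\mathbb E\,L(X_1,\dots,X_n;Y_1,\dots,Y_m)=\ell(p,q)\quad\text{for all }p,q.
$$

We then call $\ell$ *$(n,m)$-implementable*. We call $\ell$ *$(j,k)$-minimally implementable* if it is $(n,m)$-implementable exactly when $n\ge j$ and $m\ge k$.

### 4.1 Proof of concept: two draws from each

The loss of Section 3.2 equals $\mathbf 1[X_1=X_2]-q_{X_1}-q_{X_2}+\|q\|_2^2$. Applying the same three weights in the variable $q$ gives

$$
\mathbf 1[X_1=X_2]-\frac12\sum_{i,j\in[2]}\mathbf 1[X_i=Y_j]+\mathbf 1[Y_1=Y_2].
$$

This is (1) for the squared distance with $n=m=2$. Its mean is $\|p\|_2^2-2\langle p,q\rangle+\|q\|_2^2$, as required.

### 4.2 Characterization

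**Theorem 2** ([4]). Let $n,m\ge0$. A proper divergence $\ell$ is $(n,m)$-implementable if and only if $\deg_1\ell\le n$ and $\deg_2\ell\le m$. Moreover, $\ell$ is $(j,k)$-minimally implementable if and only if $\deg_1\ell=j$ and $\deg_2\ell=k$.

*Proof.* Any black-box loss has expectation

$$
\sum_{x\in\mathcal X^n}\sum_{y\in\mathcal X^m}L(x;y)\,p_{x_1}\cdots p_{x_n}\,q_{y_1}\cdots q_{y_m},
$$

so the degree bounds are necessary.

Suppose they hold, and define $L$ by (1). It is symmetric within each sample, because the weights depend only on $|S|$ and $|T|$. Conditionally on $Y_1,\dots,Y_m$, each $\hat q^T$ is a fixed distribution, so Lemma 1 applied to each $\ell(\cdot,\hat q^T)$ gives

$$
\mathbb E[L\mid Y_1,\dots,Y_m]=\sum_{T\subseteq[m]}w_m(T)\,\ell(p,\hat q^T).
$$

By Lemma 1 applied to $\ell(p,\cdot)$, the right side has mean $\ell(p,q)$. Thus $L$ implements $\ell$.

The feasible sample sizes are therefore exactly the pairs with $n\ge\deg_1\ell$ and $m\ge\deg_2\ell$, which is the last assertion. ∎

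### 4.3 Consequences

The construction in [4] uses minimum-variance estimators. The shorter route loses nothing in this respect.

**Corollary 1.** If $\deg_1\ell\le n$ and $\deg_2\ell\le m$, then (1) is the only black-box loss with $(n,m)$ draws that implements $\ell$. For every $p,q$, it has the least variance among all unbiased estimators of $\ell$ from these draws.

In particular, (1) is a closed form for the loss that [4] assembles monomial by monomial. The corollary follows from the uniqueness argument of Halmos [5], which we include in Appendix A.

## 5 Countable Domains

On an infinite domain, the first stage of Section 2.1 is unavailable. Even $\|p-q\|_2^2$ is not a finite sum of products $f(p)g(q)$, since its values at point masses form the matrix $2\cdot\mathbf 1[x\ne y]$, which has infinite rank. Appendix C of [4] gives a sufficient condition for implementability, for certain series of divergences on finite subsets. Formula (1) gives a characterization for bounded losses.

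Call $f:\Delta\to\mathbb R$ *$n$-estimable* if there is a function $\phi:\mathcal X^n\to\mathbb R$ such that, for every $p$, the variable $\phi(X_1,\dots,X_n)$ is integrable with mean $f(p)$. On a finite domain, this says that $\deg f\le n$.

**Theorem 3.** Let $\mathcal X$ be countable. A proper divergence $\ell$ is implemented by a bounded black-box loss with $(n,m)$ draws if and only if $\ell$ is bounded, every $\ell(\cdot,q)$ is $n$-estimable, and every $\ell(p,\cdot)$ is $m$-estimable. In that case (1) implements $\ell$.

*Proof.* A bounded loss has bounded expectation, and averaging it over either sample gives the required estimator from the other.

For the converse, let $f$ be $n$-estimable by $\phi$. Applying the definition at the distribution $\hat p^S$ gives

$$
|S|^nf(\hat p^S)=\sum_{(i_1,\dots,i_n)\in S^n}\phi(X_{i_1},\dots,X_{i_n}).
$$

Use this in place of (2). The cancellation happens before any expectation is taken, and it leaves $n!$ integrable terms of mean $f(p)$. So the conclusion of Lemma 1 holds for $f$.

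Since $\ell$ is bounded, so is (1). We may therefore compute its expectation one sample at a time, exactly as in Theorem 2. ∎

## 6 Discussion

**Computation.** Formula (1) has exponentially many terms, but the mean of a term depends only on $|S|$ and $|T|$. For $n,m\ge1$, the statistic

$$
\sum_{j=1}^n\sum_{k=1}^m\binom nj\binom mk\,w_n([j])\,w_m([k])\,\ell\big(\hat p^{[j]},\hat q^{[k]}\big)
$$

thus has the same expectation. It needs only $nm$ evaluations of $\ell$, whatever the size of the domain, and no access to the coefficients of $\ell$. It depends on the order of the draws and may have much larger variance.

**Future work.** Averaging this statistic over all orderings recovers (1). It would be useful to know how few evaluations of $\ell$ suffice to come within a constant factor of the minimum variance.

## Broader Impacts

This note simplifies the proof of a known result, and on finite domains it recovers the known losses. We expect its main use to be in teaching and in further theory.

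## Appendix

### A Proof of Corollary 1

Let $D$ be the difference of two implementing losses, viewed as a function of the two histograms $h$ and $g$. Let $c_h>0$ be the number of sequences with histogram $h$. Then

$$
\sum_{h,g}c_h\,c_g\,D(h,g)\prod_x p_x^{h_x}q_x^{g_x}=0\qquad\text{on }\Delta\times\Delta .
$$

The left side is homogeneous in $p$ and in $q$. By rescaling, it vanishes for all vectors $p,q$ with positive entries. A polynomial that vanishes on a nonempty open set has zero coefficients, so $D=0$.

Now let $U$ be any unbiased estimator of $\ell$ from the ordered draws. Its average over all reorderings within each sample is an implementing black-box loss, so it equals the loss $L$ of (1). Each reordering of $U$ has the same distribution as $U$, so convexity gives $\mathbb E L^2\le\mathbb E U^2$. The means agree, and hence $\operatorname{Var}L\le\operatorname{Var}U$. ∎
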